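# Goodness of fit can validate a nonignorable propensity score model in a randomly tilted population

Claude

*Autonomous unpublished manuscript*

**Abstract.** A propensity score model for nonignorable missing data can fit the observed data perfectly and still be wrong. Goodness-of-fit tests are therefore thought able to refute such a model but not to support it. We show that this changes when the outcome distribution carries an unobserved random exponential tilt and the missingness mechanism, otherwise arbitrary, is fixed independently of the tilt. No valid instrument is assumed. For a smooth model with $d$ parameters, suppose that the values of the tilt at $d+1$ sampled covariate points have a joint density. Then, almost surely, every member of the model that fits is the true mechanism. For the logistic model with a canonical generalized linear model for the respondents and a continuous covariate, we determine exactly when this holds for almost all regression coefficients. The number of covariates that must be left out of the propensity model is zero for bounded outcomes, one for Poisson outcomes and two for normal outcomes. Under an exponential moment bound, we then construct a sum-of-squares test with a rank check whose acceptance certifies the estimated mean, uniformly over mechanisms and on average over the tilt. For a uniform tilt of size $\tau$ and a nondegenerate null class, the threshold for the accuracy that can be certified is $\{1+\log n/\log(2/\tau)\}/(\tau\sqrt n)$. In particular, validation is possible exactly when $\tau\sqrt n\to\infty$.

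## 1. Introduction

Consider a real outcome $Y$, covariates $X$ that are always recorded, and an indicator $R$ that equals 1 when $Y$ is recorded and 0 when it is not. Missingness is nonignorable when the mechanism $\pi(x,y)=\Pr(R=1\mid X=x,Y=y)$ depends on $y$. Many analyses of such data rest on the logistic model
$$
\pi_\theta(x,y)=\frac1{1+\exp\{\alpha+\beta^\top r(x)+\gamma y\}},\qquad \theta=(\alpha,\beta^\top,\gamma)^\top, \tag{1}
$$
with $r$ known. Cheng, Xu, Tian and Li (2026) test (1) through the form it imposes on $\Pr(R=1\mid X)$, in order to guard against biased conclusions. A rejection is easy to interpret. This paper asks what is learned when the model passes.

The usual answer is that little is learned. Every nonignorable model has a missing-at-random counterpart with equal fit (Gill, van der Laan and Robins, 1997; Molenberghs et al., 2008). Tests of missing data models accordingly address only their observable implications (Berrett and Samworth, 2023; Nabi and Bhattacharya, 2023; Simas, Wallin and Xiong, 2026). More generally, overidentification tests are blind to some misspecifications that bias the estimator (Newey, 1985; Armstrong and Kolesár, 2021).

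Existing positive results restrict the true mechanism. Some assume that it lies in a parametric class (Wang, Shao and Kim, 2014; Miao, Ding and Geng, 2016; Liu, Li and Qin, 2022). Others assume that it does not depend on a given instrument (D'Haultfœuille, 2010; Li, Miao and Tchetgen Tchetgen, 2023). For general moment models, Kline (2026) treats the specification errors themselves as random.

We leave the mechanism arbitrary and suppose instead that the population is slightly random. This is smoothed analysis in the sense of Spielman and Teng (2004). It is related to the genericity of faithfulness (Meek, 1995) and to the independence of causal mechanisms (Janzing and Schölkopf, 2010). The closest idea for missing data is that of Lu and Copas (2004), who hold the mechanism fixed while the outcome law ranges over a complete family. For one fixed $\theta$, their argument or that of Bierens (1990) shows that a wrong model rarely fits. The difficulty here is that $\theta$ is refitted in each population, and that the analyst sees only one population and does not know its tilt.

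We make three contributions. First, we prove that fit almost surely implies truth for smooth parametric and semiparametric models, provided that the tilt is sufficiently rich. Second, for canonical generalized linear respondent models with a continuous covariate, we characterize when the reduction of Cheng et al. (2026) is an equivalence for almost all regression coefficients. Third, under an exponential moment bound, we give a test whose acceptance certifies the estimated mean, and we prove a matching lower bound for all procedures. The test needs no outcome model, no instrument and no smoothness of the mechanism. The proofs adapt dimension counting of the kind used by Sontag (2002) and the polynomial approximation method of Yomdin (1983).

Section 2 gives the setup and the results. Section 3 applies them to the designs of Cheng et al. (2026), and Section 4 discusses their limits. All proofs are in the Appendix.

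## 2. Main results

### 2.1 Problem setup

The data are $n$ independent copies of $(X,R,RY)$, with $X\in\mathbb R^p$. For a model $\pi_\theta(x,y)>0$ with $\theta\in\mathbb R^d$, define the observable residual
$$
\psi_\theta=R/\pi_\theta(X,Y)-1 .
$$
We say that $\theta$ is *true* if $\pi_\theta(X,Y)=\pi(X,Y)$ almost surely. We say that $\theta$ *fits* if
$$
E(\psi_\theta\mid X)=0\quad\text{almost surely}. \tag{2}
$$
Equation (2) holds exactly when some full-data law with mechanism $\pi_\theta$ reproduces the law of the observed data. For model (1) it reads
$$
\log\frac{\Pr(R=0\mid x)}{\Pr(R=1\mid x)}=\alpha+\beta^\top r(x)+\log E(e^{\gamma Y}\mid x,R=1), \tag{3}
$$
which is the marginal model tested by Cheng et al. (2026). A true value always fits. We study the converse.

Let $P$ be a law of $(X,Y,R)$. To *tilt* $P$ by a function $\eta$ is to multiply the conditional law of $(Y,R)$ given $X=x$ by $e^{y\eta(x)}$ and renormalize. The normalizing constants are assumed finite, and the law of $X$ may be replaced by an equivalent one. Tilting changes the outcome distribution and leaves the mechanism unchanged. If the respondents follow a canonical generalized linear model, a linear tilt shifts its regression coefficients.

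Throughout, the model and the base law $P$, including its mechanism, are fixed first. The tilt is then drawn once, and the sample comes from the tilted law. Neither $P$ nor the tilt is known.

The results rest on the identity
$$
\frac{d}{dt}E_P(\psi_\theta e^{tY})=E_P(Y\psi_\theta e^{tY}). \tag{4}
$$
Up to normalization, the function being differentiated is an observable lack of fit in the population tilted by $t$. The right side is the unobservable bias of the inverse probability weighted mean in that population. A well-behaved function is seldom small where its derivative is large.

### 2.2 Exact fit

To cover semiparametric models, let $U$ be a subvector of $X$, possibly empty, and allow $\theta$ to be any Borel function of $U$. Let $X^{(0)},\dots,X^{(d)}$ be copies of $X$ that share $U$ and are conditionally independent given it.

**Assumption 1.** The tilt $\eta(\cdot)$ is a jointly measurable random function. For almost every value $(x^{(0)},\dots,x^{(d)})$ of these copies, the vector $\{\eta(x^{(0)}),\dots,\eta(x^{(d)})\}$ has a Lebesgue density.

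**Theorem 1.** *Suppose that Assumption 1 and the smoothness Condition 1 of Appendix A hold. Then, with probability one over the tilt, every $\theta(\cdot)$ that fits the tilted law is true.*

Thus a test that is consistent against all failures of (2) is, for almost every tilt, consistent against any given false mechanism. There is no conflict with Molenberghs et al. (2008), because their equally fitting counterpart depends on the outcome law and hence on the tilt.

Assumption 1 holds in two basic cases.

* The tilt is $\eta(x)=t_0+\sum_jt_jx_j$, both $t$ and $X$ have densities, $U$ is empty, and $p+1>d$. It is enough that the outcome regression have more coefficients than the propensity model.
* The tilt is a Gaussian process with a strictly positive definite covariance function, and $X$ is nonatomic given $U$. This works for every $d$, so the conclusion holds simultaneously over any countable list of models satisfying Condition 1.

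The second case covers the log odds $\alpha(u)+\gamma(u)y$, which contain the model of Shao and Wang (2016). For binary $Y$ and $0<\pi<1$, this model is the instrument assumption itself.

The count in Assumption 1 ignores the form of the model. An exact answer is available in the following setting. Write $\tilde x=(1,x^\top)^\top$, and take $r(x)=(x_1,\dots,x_m)^\top$ in (1), with $m\le p$.

**Assumption 2.** Given $X=x$ and $R=1$, the outcome has density $\exp\{y\,\xi^\top\tilde x-b(\xi^\top\tilde x)\}$ with respect to a nondegenerate measure $\nu$, and $b$ is finite on $\mathbb R$. The law of $X$ is not concentrated on a hyperplane, and $X_p$ is nonatomic given the other covariates.

Call a mechanism *admissible* if $\pi>0$ and its odds $w=(1-\pi)/\pi$ satisfy $\int w(x,y)e^{\eta y}\nu(dy)<\infty$ for all $x$ and all real $\eta$. An admissible mechanism and a value of $\xi$ determine the law of $(Y,R)$ given $X$. Define
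$$
\iota(\nu)=\begin{cases}2,&\text{if $\nu$ is a multiple of a normal law},\\ 1,&\text{if not, but some nonzero translate of $\nu$ is absolutely continuous with respect to $\nu$},\\ 0,&\text{otherwise.}\end{cases}
$$

**Theorem 2.** *Under Assumption 2, the following are equivalent.*

*(i) For every admissible mechanism and Lebesgue almost every $\xi$, every $\theta$ in (1) that fits is true.*

*(ii) $p-m\ge\iota(\nu)$.*

We have $\iota=0$ for every bounded outcome and $\iota=1$ for the Poisson family. The $p-m$ covariates are omitted only from the working model, and the true mechanism may depend on all of them. The normal case with $m=p-1$ also shows that $d+1$ cannot be replaced by $d$ in Assumption 1.

### 2.3 Approximate fit

A sample can establish only that finitely many residual moments are small. We now show that this suffices, and we drop Assumption 2.

Let $\pi_\theta=[1+\exp\{\theta^\top s(x,y)\}]^{-1}$, where $s$ is known and affine in $y$, and $\theta$ lies in a compact set $\Theta\subset\mathbb R^d$. This includes (1), models with interactions, and the missing-at-random logistic model. Fix vectors of functions $v=(v_1,\dots,v_q)^\top$ and $h=(h_1,\dots,h_k)^\top$ of $x$, with values in $[-1,1]$ and $v_1=h_1=1$. The vector $v$ gives the directions of the tilt, and $h$ gives the moments to be tested. Put $W=1+|Y|+\|s(X,Y)\|$ and $\bar\theta=\max_\Theta\|\theta\|$.

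**Assumption 3.** The base law belongs to
$$
\mathcal P=\{P:E_Pe^{KW}\le M\},\qquad K=2\bar\theta+2q+4,
$$
where $M$ is a constant. The sample is drawn from $dP_t=\exp\{Yt^\top v(X)\}\,dP/Z(t)$, where $Z(t)$ normalizes and $t$ is uniform on $[-\tau,\tau]^q$, with $0<\tau\le1$.

The class $\mathcal P$ places no restriction on the mechanism. Write $\mu(P)=E_PY$ and
$$
D(P,\theta)=E_P\{h(X)\psi_\theta\},\qquad G(P,\theta)=\frac{\partial D(P,\theta)}{\partial\theta^\top},\qquad \operatorname{Bias}(P,\theta)=E_P(Y\psi_\theta).
$$

Refitting $\theta$ must not be able to absorb the derivative in (4). To measure this, choose from the products $v_jh_i$ a basis $\phi$ of their span, with $\phi_1=1$. Define known matrices $A_j$ by $v_jh=A_j\phi$, and set
$$
\kappa(G)=\min\Big\{\Big(\sum_{j=1}^q\|A_j\Lambda+G\omega_j\|^2\Big)^{1/2}:\ \|\Lambda\|^2+\sum_{j=1}^q\|\omega_j\|^2=1\Big\}. \tag{5}
$$
This is the smallest singular value of a matrix that can be estimated from the observed data. The next result shows when it is positive.

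**Proposition 1.** *Let $P\in\mathcal P$ have mechanism $\pi_\theta$ with $\theta\in\Theta$, and write $G=G(P,\theta)$.*

*(i) Suppose that $v$ and $h$ are bases for the span of the indicators of a partition $\mathcal C_1,\dots,\mathcal C_k$. Then $\kappa(G)>0$ if and only if the matrix with rows $E\{(1-R)1(X\in\mathcal C_j)s^\top\}$ has rank $d$ after the deletion of any one row.*

*(ii) Suppose that the components of $\bar s(X)=E(s\mid X,R=0)$ are linearly independent. Suppose also that there is no nonzero function $\lambda$ for which $\lambda v_1,\dots,\lambda v_q$ all lie in their span. Then $\kappa(G)>0$ for some finite $h$. The second condition holds if $q>d$ and no nontrivial linear combination of $v(X)$ vanishes with positive probability.*

Let $\ell(\varepsilon,\tau)=1+\log(1/\varepsilon)/\log(2/\tau)$, and fix $\kappa_0>0$.

**Theorem 3.** *Under Assumption 3, there is a constant $C$, depending only on $(s,\Theta,v,h,M,\kappa_0)$, such that for all $P\in\mathcal P$, $0<\varepsilon\le1/2$ and $\delta>0$,*
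$$
\Pr\nolimits_t\Big[\exists\,\theta\in\Theta:\ \|D(P_t,\theta)\|\le\varepsilon,\ \ \kappa\{G(P_t,\theta)\}\ge\kappa_0,\ \ |\operatorname{Bias}(P_t,\theta)|>\delta\Big]\le C\,\frac{\varepsilon\,\ell(\varepsilon,\tau)}{\tau\delta}.
$$
*If $(X,Y)$ is confined to a given finite set, then $\ell$ can be replaced by 1, with $C$ depending also on that set.*

The bound is simultaneous in $\theta$. It therefore applies to any estimator and does not require a unique solution of the estimating equations.

### 2.4 Proposed test

Let $\psi_{\theta,i}$ be the residual of unit $i$, and let $\hat D(\theta)$ and $\hat G(\theta)$ be the sample versions of $D$ and $G$. Define
$$
S_n(\theta)=\frac{\big\|\sum_{i=1}^nh(X_i)\psi_{\theta,i}\big\|^2}{\sum_{i=1}^n\|h(X_i)\|^2\psi_{\theta,i}^2}.
$$
Fix a level $0<a\le0.2$, and let $z_{1-a/2}$ be the corresponding standard normal quantile.

*Step 1.* Compute $\hat\Theta=\{\theta\in\Theta:\kappa(\hat G(\theta))\ge\kappa_0\}$. Reject if it is empty.

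*Step 2.* Let $\hat\theta$ be a measurable minimizer of $S_n$ over $\hat\Theta$. Accept if $S_n(\hat\theta)\le z_{1-a/2}^2$, and reject otherwise.

*Step 3.* On acceptance, report $\hat\mu=n^{-1}\sum_{i=1}^nR_iY_i/\pi_{\hat\theta}(X_i,Y_i)$.

None of these steps uses $\tau$ or $M$.

### 2.5 Asymptotic properties

We allow $\tau=\tau_n$ to depend on $n$. A *regular null law* is a law $P_t$, with $P\in\mathcal P$ and $t\in[-\tau_n,\tau_n]^q$, whose mechanism is $\pi_\theta$ for some $\theta\in\Theta$ satisfying $\kappa\{G(P_t,\theta)\}\ge2\kappa_0$.

A *procedure* is any test together with any estimator $\hat\mu$, both based on the observed sample. It has *level* $a$ if its largest rejection probability over regular null laws has limit superior at most $a$. It *certifies accuracy* $\delta_n$ if
$$
\sup_{P\in\mathcal P}\Pr\big\{\text{the test accepts and }|\hat\mu-\mu(P_t)|>\delta_n\big\}\longrightarrow0, \tag{6}
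$$
where the probability is over the tilt and the sample. Put
$$
\delta_n^*=\frac1{\tau_n\sqrt n}\Big\{1+\frac{\log n}{\log(2/\tau_n)}\Big\}.
$$

**Theorem 4.** *Suppose that Assumption 3 holds.*

*(i) [Size] The proposed test has level $a$.*

*(ii) [Validation] The proposed procedure certifies accuracy $\delta_n$ whenever $\delta_n/\delta_n^*\to\infty$.*

*(iii) [Optimality] Suppose that the null class is nondegenerate: some law $P^*$ with mechanism $\pi_{\theta^*}$, $\theta^*\in\Theta$, has $E_{P^*}e^{KW}<M$ and $\kappa\{G(P^*,\theta^*)\}>2\kappa_0$. If any procedure of level less than one certifies an accuracy $\delta_n\to0$, then $\delta_n/\delta_n^*\to\infty$.*

For fixed $\tau$, the threshold has order $\log n/\sqrt n$. Protection against all mechanisms thus costs one logarithm relative to the parametric rate.

In general, $\delta_n^*\to0$ if and only if $\tau_n\sqrt n\to\infty$, as is seen by separating the cases $\tau_n\le n^{-1/4}$ and $\tau_n>n^{-1/4}$. Under the condition of part (iii), a vanishing error can therefore be certified exactly when the tilt is of larger order than the sampling error.

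## 3. Examples

**Example 1.** The binary simulation design of Cheng et al. (2026) has $p=3$ and $m=2$, with $X_3$ continuous. By Theorem 2, for each admissible mechanism and almost every $\xi$, their marginal null is equivalent to their full-data null. It is not necessary to assume that $X_3$ is a valid instrument.

**Example 2.** Their normal design also has $p-m=1$, and here the equivalence fails if the instrument is not assumed valid. A linear effect of $X_3$ on the log odds of response is absorbed by $(\alpha,\beta,\gamma)$ whenever $\xi_3\ne0$. Omitting a second covariate from the working model restores the equivalence for almost every $\xi$.

**Example 3.** Let the respondents be Poisson with mean $\exp(\xi^\top\tilde x)$, and let $\pi(x,y)=1/(1+y)$. The marginal log odds of nonresponse are then $\xi^\top\tilde x$. The missing-at-random logistic model with $m=p$ fits perfectly for every $\xi$, yet it understates the nonrespondents' conditional mean by one. The proof of Theorem 2 shows that such a location shift is the only obstruction outside the normal family.

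**Example 4.** The children's mental health data analysed by Cheng et al. (2026) have binary $Y,X_1,X_2$, with $s=(1,x_2,y)^\top$. Let $v$ and $h$ span the indicators of the four covariate cells. Under their two logistic models, the rows in Proposition 1(i) are positive multiples of $\{1,x_2,\operatorname{expit}(\xi^\top\tilde x+\gamma)\}$. Any three are linearly independent exactly when $\xi_1\ne0$. Their estimate of $\xi_1$ is 0.542, with standard error 0.161. Theorem 3 applies to this design without the logarithm.

## 4. Conclusion

When the population carries a sufficiently rich random tilt that is independent of the mechanism, goodness of fit is informative about the missing outcomes. Under the stated conditions, an exactly fitting model is almost surely true. A finite set of residual moments, together with a rank check, certifies the mean at the optimal rate.

The guarantee has limits. It averages over the tilt, and it fails if the mechanism may depend on the tilt. The randomness of the population is an assumption that one sample cannot verify. Statement (6) bounds the probability of accepting and being wrong, not the conditional probability of being wrong given acceptance. We have not evaluated the constant in Theorem 3, which may be large, and we report no numerical study.

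The lower bound uses an outcome with a geometric tail, so the logarithm may be reducible for smaller classes. Sharp rates for such classes, and a quantitative theory for the semiparametric models of Theorem 1, remain open.

## Appendix A. Preparation and regularity conditions

For Theorem 1, let $\theta$ range over an open subset of $\mathbb R^d$, and let $\pi_\theta(x,y)$ be jointly Borel. Define
$$
\rho(x,\eta,\theta)=\int\Big\{\frac{\pi(x,y)}{\pi_\theta(x,y)}-1\Big\}e^{\eta y}\,P(dy\mid x).
$$

**Condition 1.** For each $x$, the set $\mathcal D_x$ of $(\eta,\theta)$ with $\int(1+\pi/\pi_\theta)e^{\eta y}P(dy\mid x)<\infty$ is open, and $\rho(x,\cdot,\cdot)$ is infinitely differentiable on it.

This holds if $Y$ is bounded and $\pi_\theta(x,y)$ is positive and smooth in $(\theta,y)$. It also holds for model (1) if the conditional moment generating functions of $Y$ are finite everywhere.

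We use two standard facts. A signed measure whose Laplace transform converges absolutely and vanishes on an interval is zero. A real analytic function on a ball that vanishes on a non-null set vanishes identically. We also use three published results.

**(R1)** If $Z_j$ are independent standard normal variables, $\lambda_j\ge0$ and $\sum\lambda_j=1$, then $\Pr(\sum\lambda_jZ_j^2\ge z_{1-a/2}^2)\le a$ for $0<a\le0.215$ (Székely and Bakirov, 2003).

**(R2)** Suppose that $|f_\theta|\le\bar f$ and $|f_\theta-f_{\theta'}|\le\bar f\|\theta-\theta'\|$ on $\Theta$. Then the expected supremum over $\Theta$ of the absolute difference between the sample and population means of $f_\theta$ is at most $C_\Theta(E\bar f^2/n)^{1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

**(R3)** In a family of subsets of $\mathbb R$ definable in the real exponential field, the number of connected components is uniformly bounded (Wilkie, 1996; van den Dries, 1998, Chapter 3). This is needed only for the last sentence of Theorem 3.

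## Appendix B. Proof of Theorem 1

Say that $\theta$ is *wrong at $x$* if $\pi_\theta(x,\cdot)\ne\pi(x,\cdot)$ with positive $P(\cdot\mid x)$ probability. In that case $\rho(x,\cdot,\theta)$ is the Laplace transform of a nonzero signed measure. It is analytic on its open interval of convergence, and each of its zeros has finite order.

Fix $x^{(0)},\dots,x^{(d)}$. Let $\mathcal N\subset\mathbb R^{d+1}$ consist of those $(\eta_0,\dots,\eta_d)$ for which some $\theta$ is wrong at every $x^{(i)}$ and satisfies
$$
(\eta_i,\theta)\in\mathcal D_{x^{(i)}},\qquad \rho(x^{(i)},\eta_i,\theta)=0\qquad(i=0,\dots,d).
$$
If these zeros have orders $n_0,\dots,n_d$, then $(\eta_0,\dots,\eta_d,\theta)$ belongs to the set defined by
$$
\partial_\eta^{\,n_i-1}\rho(x^{(i)},\eta_i,\theta)=0,\qquad \partial_\eta^{\,n_i}\rho(x^{(i)},\eta_i,\theta)\ne0\qquad(i=0,\dots,d).
$$
The Jacobian of these $d+1$ equations in $(\eta_0,\dots,\eta_d)$ is diagonal and invertible. The set is therefore a smooth manifold of dimension $d$, and its projection to $\mathbb R^{d+1}$ is null. A countable union over the orders shows that $\mathcal N$ is null.

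The set of $(x^{(0)},\dots,x^{(d)},\eta_0,\dots,\eta_d)$ just described is a projection of a Borel set, so it is universally measurable. By Assumption 1 and Fubini's theorem, almost every realization of the tilt satisfies
$$
\Pr\big[\{\eta(X^{(i)})\}_{i=0}^d\in\mathcal N(X^{(0)},\dots,X^{(d)})\big]=0. \tag{7}
$$

Fix such a realization, and suppose that $\theta(\cdot)$ fits but is not true. Let $\mathcal A$ be the set of $x$ at which $\theta(u)$ is wrong and (2) holds. It has positive probability. All the $X^{(i)}$ lie in $\mathcal A$ with probability $E\{\Pr(X\in\mathcal A\mid U)^{d+1}\}>0$. On that event, the common value $\theta(U)$ shows that the event in (7) occurs. This is a contradiction. ∎

## Appendix C. Proof of Theorem 2

Put $B_x(\eta)=\log\int w(x,y)e^{\eta y}\nu(dy)$. Equation (3) becomes
$$
B_x(\xi^\top\tilde x)=\alpha+\beta^\top r(x)+b(\xi^\top\tilde x+\gamma)\quad\text{for almost every }x. \tag{8}
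$$

### C.1 Necessity

Suppose that $\iota=1$ and $m=p$. Let $w(y)$ be the density with respect to $\nu$ of its translate by some $\lambda_0\ne0$. Then $B_x(\eta)=b(\eta)+\lambda_0\eta$, so (8) holds for every $\xi$ with $\gamma=0$ and $(\alpha,\beta^\top)^\top=\lambda_0\xi$. The nonrespondents' conditional mean is $b'+\lambda_0$, whereas the fitted model implies $b'$. The fitted value is not true.

Suppose that $\iota=2$, with $b''=\sigma^2$, and that $m\ge p-1$. Take $w=e^{x_p}$. When $\xi_p\ne0$, equation (8) holds with $\gamma=1/(\sigma^2\xi_p)$ and suitable $\alpha,\beta$. The fitted mechanism depends on $y$ and the true one does not.

### C.2 Sufficiency

Assume that $p-m\ge\iota(\nu)$. Assumption 2 has two consequences that we use repeatedly. An affine function of $x$ that vanishes almost surely is zero. If a function is analytic in $x_p$ and vanishes almost surely, then it vanishes for all real $x_p$, at almost every value of the other covariates.

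**Step 1.** *Reduce to an identity on a ball.*

Let $\mathcal Z$ be the set of pairs $(\xi,\theta)$ that satisfy (8) and have $\xi_p\ne0$. We may assume that it is nonempty. Then $B_x$ is finite and analytic for almost every $x$. By continuity, and by using a countable dense subset of $\mathcal Z$, we find one set $\mathcal X_0$ of probability one on which (8) holds for all pairs in $\mathcal Z$.

Write $\mu_0(x)=b'(\xi^\top\tilde x+\gamma)$. When $\xi_p\ne0$, the functions $1,r,\mu_0$ are linearly independent on $\mathcal X_0$. Indeed, a relation involving $\mu_0$ would make $b'$ affine and $\nu$ normal. But then $p>m$, and $\mu_0$ alone depends on $x_p$.

At each pair in $\mathcal Z$, we can therefore choose $d$ points of $\mathcal X_0$ at which the equations (8) have an invertible Jacobian in $\theta$. By the analytic implicit function theorem, $\mathcal Z$ is locally contained in the graph of an analytic map $\vartheta(\xi)$. This map is defined on a ball $O$ on which $\xi_p\ne0$.

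Countably many such pieces cover $\mathcal Z$. Discard those whose projection on $\xi$ is null. For each remaining piece, analyticity shows that (8) holds with $\theta=\vartheta(\xi)$ for all $\xi\in O$ and $x\in\mathcal X_0$. It suffices to prove that $\vartheta$ is constant and true.

**Step 2.** *Differentiate the identity.*

Let $\lambda(x)=B_x'(\xi^\top\tilde x)-\mu_0(x)$ and $x_0=1$. Differentiation in $\xi_j$ gives
$$
x_j\lambda(x)=l_j(x)+c_j\mu_0(x)\qquad(j=0,\dots,p), \tag{9}
$$
where $l_j=\partial_j\alpha+(\partial_j\beta)^\top r$ and $c_j=\partial_j\gamma$. Eliminating $\lambda$ yields
$$
(c_0x_j-c_j)\mu_0(x)=l_j(x)-x_jl_0(x). \tag{10}
$$

Suppose that $\nu$ is not normal, and regard (10) with $j=p$ as an identity in $x_p\in\mathbb R$. If $(c_0,c_p)\ne0$, the continuous function $\mu_0$ is a polynomial in $x_p$ of degree at most two. It is strictly monotone, so it is affine and $\nu$ is normal. Hence $c_0=c_p=0$. The remaining equations in (10) then give $c_j=0$ for all $j$, so $\gamma$ is constant on $O$.

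If $\nu$ is normal, $\mu_0$ is affine. In either case, (9) shows that $\lambda$ and $x_p\lambda$ agree on $\mathcal X_0$ with affine functions. Comparing coefficients of powers of $x_p$, we find that $\lambda$ equals a constant $\lambda_0(\xi)$ on $\mathcal X_0$.

**Step 3.** *Show that $\lambda_0=0$.*

Suppose that $\lambda_0(\xi)\ne0$ for some $\xi\in O$. In the normal case, (9) places $1,x_1,\dots,x_p$ in a space of dimension $m+2$, contrary to $p-m\ge2$.

Otherwise, (9) places them in a space of dimension $m+1$. Then $p=m$, and so $\iota(\nu)=0$. Since $\gamma$ is constant, the identity
$$
\lambda_0(\xi)=B_x'(\xi^\top\tilde x)-b'(\xi^\top\tilde x+\gamma)
$$
shows that $\nabla\lambda_0$ is parallel to $\tilde x$ for every $x\in\mathcal X_0$. Thus $\lambda_0$ is constant, and $B_x(\eta)-b(\eta+\gamma)-\lambda_0\eta$ is constant on an interval of $\eta$. By uniqueness of Laplace transforms, $w(x,\cdot)\nu$ is a positive multiple of the translate of $e^{\gamma y}\nu$ by $\lambda_0$. This contradicts $\iota(\nu)=0$.

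Hence $\lambda=0$. By (9) and linear independence, $\vartheta$ is constant. Equation (8) now holds with one $\theta$ over an interval of values of $\xi^\top\tilde x$. Uniqueness of Laplace transforms gives $w(x,y)=\exp\{\alpha+\beta^\top r(x)+\gamma y\}$ for $\nu$-almost every $y$. ∎

## Appendix D. Proof of Proposition 1

We have $\kappa(G)>0$ exactly when the system
$$
A_j\Lambda+G\omega_j=0\qquad(j=1,\dots,q) \tag{11}
$$
has only the zero solution. This property does not depend on the choice of bases. Under the model, $G=E\{(1-R)hs^\top\}$.

For (i), use the indicators as bases. Then $A_j\Lambda$ has entry $\Lambda_j$ in position $j$ and zeros elsewhere. The $j$th equation says that $\omega_j$ is orthogonal to every row of $G$ except possibly row $j$, and it determines $\Lambda_j$ from $\omega_j$. The claim follows.

For (ii), write $\langle f,g\rangle=E\{(1-R)f(X)g(X)\}$. The products $v_j\bar s_i$ span a finite-dimensional space. Choose finitely many functions $h'$, bounded by one and including the constant 1, such that only the zero element of this space is orthogonal to all of them. Let $h$ list the products $v_jh'$.

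Given a solution of (11), put $f_j=-\omega_j^\top\bar s$, and regard $\Lambda$ as a linear functional on the span of $\phi$. Then $\Lambda(v_jh_i)=\langle f_j,h_i\rangle$. Since $v_1=1$, for each $h'$ we get
$$
\langle f_j,h'\rangle=\Lambda(v_jh')=\langle f_1,v_jh'\rangle .
$$
Therefore $f_j=v_jf_1$ for all $j$, and the hypothesis gives $f_1=0$. It follows that all $\omega_j$ vanish, and then $\Lambda=0$.

Under the last condition of (ii), the $q$ functions $\lambda v_j$ are linearly independent whenever $\lambda\ne0$. They cannot lie in a space of dimension $d<q$. ∎

## Appendix E. Proof of Theorem 3

### E.1 A lemma in one variable

**Lemma 1.** *Let $f$ be holomorphic and bounded by $C_0\ge1$ on the disc $|z|<\varrho\le1$, and real on the real axis. Let $0<\tau\le1$, $0<\varepsilon\le1/2$ and $\delta'\ge2\varepsilon$. Then*
$$
\operatorname{Leb}\{z\in\mathbb R:|z|\le\varrho\tau/4,\ |f(z)|\le C_1\varepsilon,\ |f'(z)|\ge\delta'\}\le C\,\ell(\varepsilon,\tau)\,\varepsilon/\delta',
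$$
*where $C$ depends only on $(C_0,C_1,\varrho)$.*

*Proof.* Let $f_N$ be the Taylor polynomial of degree $N$. By Cauchy's estimates, both $|f-f_N|$ and $|f'-f_N'|$ are at most $(2C_0/\varrho)(\tau/2)^N$ on the interval. This is at most $\varepsilon$ for some $1\le N\le C\ell(\varepsilon,\tau)$.

On the set in question, $|f_N|\le(C_1+1)\varepsilon$ and $|f_N'|\ge\delta'/2$. The line splits into at most $N$ intervals on which $f_N$ is monotone. By a change of variables, each contributes measure at most $4(C_1+1)\varepsilon/\delta'$. ∎

### E.2 Proof of the theorem

Constants below depend only on the quantities listed in the theorem. Call $(t,\theta)\in[-\tau,\tau]^q\times\Theta$ *bad* if it satisfies the three inequalities in the event. We may assume that $\delta/\varepsilon$ exceeds a large constant, since otherwise the bound is trivial.

Define
$$
F(t,\theta)=E_P\{h\,\psi_\theta\,e^{Yt^\top v}\},\qquad \Lambda(t,\theta)=E_{P_t}(\phi\,Y\psi_\theta).
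$$
By Assumption 3, $F$ is holomorphic and uniformly bounded at complex points within distance one of $[-1,1]^q\times\Theta$. At real such points, $M^{-1}\le Z(t)\le M$, because $Z(t)Z(-t)\ge1$. Within distance $1/2$, the first two derivatives of $F$ are uniformly bounded. So are the first derivatives of $G$ and $\Lambda$ at real points. The vector form of (4) is
$$
F=ZD,\qquad \partial_\theta F=ZG,\qquad \partial_{t_j}F=ZA_j\Lambda,\qquad \Lambda_1=\operatorname{Bias}. \tag{12}
$$
By (5), $\kappa$ is 1-Lipschitz in the operator norm, and $\|G\omega\|\ge\kappa(G)\|\omega\|$.

**Step 1.** *Eliminate $\theta$ locally.*

Let $(t^0,\theta^0)$ be bad. The matrix $\partial_\theta F(t^0,\theta^0)$ has a real left inverse $L$ with $\|L\|\le M/\kappa_0$. Put
$$
\Phi_t(\theta)=\theta-L\{F(t,\theta)-F(t^0,\theta^0)\}.
$$
Choose constants $0<\varrho_2<\varrho_1<1/4$ so that, for complex $\|t-t^0\|\le\varrho_2$ and $\|\theta-\theta^0\|\le\varrho_1$,
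$$
\|\partial_\theta\Phi_t(\theta)\|\le1/2,\qquad \|\Phi_t(\theta^0)-\theta^0\|\le\varrho_1/2,
$$
and so that $\kappa\ge\kappa_0/2$ at the real points of this neighbourhood.

Then $\Phi_t$ is a contraction of the $\theta$-ball into itself. Its fixed point $\vartheta(t)$ is holomorphic, being a uniform limit of iterates, and it is real for real $t$. Every bad pair in the neighbourhood satisfies
$$
\|\theta-\vartheta(t)\|\le2\|\theta-\Phi_t(\theta)\|\le C\varepsilon. \tag{13}
$$

**Step 2.** *A large bias forces a large derivative.*

The function $g(t)=F\{t,\vartheta(t)\}$ is holomorphic and uniformly bounded. At a bad pair in the neighbourhood, (13) gives $\|g(t)\|\le C\varepsilon$ and $|\Lambda_1\{t,\vartheta(t)\}|\ge\delta/2$. By (12),
$$
\partial_jg=Z(A_j\Lambda+G\,\partial_j\vartheta).
$$
Definition (5) then yields $(\sum_j\|\partial_jg\|^2)^{1/2}\ge\kappa_0\delta/(4M)$. Hence, for some indices $i$ and $j$,
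$$
|g_i(t)|\le C\varepsilon,\qquad |\partial_jg_i(t)|\ge c\delta. \tag{14}
$$

**Step 3.** *Bound the volume.*

Cover $[-\tau,\tau]^q$ by cubes of diameter at most $\varrho_2\tau/8$, and cover $\Theta$ by sets of diameter at most $\varrho_1$. The number of product cells is bounded independently of $\tau$. In each cell that contains a bad pair, take that pair as $(t^0,\theta^0)$.

For each $(i,j)$, apply Lemma 1 with $\varrho=\varrho_2/2$ to $g_i$ along every segment of the cube parallel to axis $j$. By Fubini's theorem, (14) holds on a part of the cube of volume at most $C\tau^{q-1}\ell(\varepsilon,\tau)\varepsilon/\delta$. Summing over indices and cells and dividing by $(2\tau)^q$ proves the bound.

If $(X,Y)$ is confined to a finite set, $F$ is a finite sum of exponentials. The restrictions $f$ of $g_i$ to the segments then form a definable family, parametrized by the cell probabilities, $t^0$, $\theta^0$, $L$ and the segment. By (R3), the sets $\{f'>0\}$ and $\{f'<0\}$ have a bounded number of components. The change of variables in Lemma 1 applies directly to $f$ and gives the bound without $\ell$. ∎

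## Appendix F. Proof of Theorem 4

### F.1 Size and validation

Assumption 3 gives $E_{P_t}e^{(2\bar\theta+4)W}\le M^2$, and we have $|\psi_\theta|\le e^{\bar\theta W}$. Apply (R2) with $\bar f=CW^2e^{\bar\theta W}$. It shows that $\hat D(\theta)$, $\hat G(\theta)$ and $n^{-1}\sum R_iY_i/\pi_\theta(X_i,Y_i)$ differ from their expectations by $O_p(n^{-1/2})$, uniformly in $(\theta,P,t)$. The denominator of $S_n$ is $O_p(n)$ with the same uniformity.

For (i), take any sequence of regular null laws, with parameters $\theta_n$. Then $\theta_n\in\hat\Theta$ with probability tending to one. The vectors $h\psi_{\theta_n}$ have mean zero and uniformly integrable squared norms. By Jensen's inequality,
$$
E\|h\psi_{\theta_n}\|^2\ge\Pr(R=0)\ge(1+M^2)^{-1}.
$$
Pass to a subsequence along which their covariance matrices converge. By the Lindeberg theorem and the law of large numbers, $S_n(\theta_n)$ converges in law to a variable of the form in (R1). Since $S_n(\hat\theta)\le S_n(\theta_n)$ when $\theta_n\in\hat\Theta$, part (i) follows.

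For (ii), fix $\epsilon_0>0$. There is a constant $A\ge1$ with the following property for all large $n$ and all $(P,t)$. Outside an event of sampling probability at most $\epsilon_0$, acceptance implies
$$
\|D(P_t,\hat\theta)\|\le\frac A{\sqrt n},\qquad \kappa\{G(P_t,\hat\theta)\}\ge\frac{\kappa_0}2,\qquad |\hat\mu-\mu(P_t)-\operatorname{Bias}(P_t,\hat\theta)|\le\frac A{\sqrt n}\le\frac{\delta_n}2 .
$$
Apply Theorem 3 with $(\varepsilon,\delta,\kappa_0)$ replaced by $(A/\sqrt n,\delta_n/2,\kappa_0/2)$. The supremum in (6) is at most $\epsilon_0+CA\delta_n^*/\delta_n$. Since $\epsilon_0$ is arbitrary, part (ii) follows.

### F.2 Optimality

Suppose that a procedure of level $a<1$ certifies $\delta_n\to0$, and that $\delta_n=O(\delta_n^*)$ along a subsequence. We work along that subsequence and write $\tau=\tau_n$. Replacing $\delta_n$ by $\max(\delta_n,1/n)$, we may assume that it is positive.

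**Step 1.** *Construct a null law.*

Fix a point $x^\dagger$. Let $P^\dagger$ have $X=x^\dagger$, mechanism $\pi_{\theta^*}$, and a geometric outcome on $\{0,1,\dots\}$ whose ratio is small enough that $E_{P^\dagger}e^{KW}<\infty$. Let $P^0$ be a mixture of $P^*$ and $P^\dagger$ with a small fixed weight on $P^\dagger$.

Then $P^0$ has mechanism $\pi_{\theta^*}$ and satisfies both strict inequalities assumed of $P^*$. Since $s$ is affine in $y$, there is $c_1\in(0,1)$ with
$$
P^0(X=x^\dagger,Y=y,R=0)\ge c_1^{\,y+1}\qquad(y=0,1,\dots). \tag{15}
$$
Choose $0<c_0\le(128q^2M^2)^{-1}$ so small that $\kappa\{G(P^0_t,\theta^*)\}\ge2\kappa_0$ on $[-c_0,c_0]^q$. Then $P^0_t$ is a regular null law for all $t\in Q=[-c_0\tau,c_0\tau]^q$.

**Step 2.** *Perturb the nonrespondents.*

Put $\sigma=2qc_0\tau\le1$, $\eta=t^\top v(x^\dagger)$ and $\zeta=(e^\eta-1)/\sigma$. On $Q$ we have $|\eta|\le\sigma/2$ and $|\zeta|\le1$. With $T_N$ the Chebyshev polynomial of degree $N\ge1$, write
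$$
H(\eta)=T_N(\zeta)=\sum_{y=0}^NH_ye^{\eta y}.
$$
The recurrence $T_{N+1}=2\zeta T_N-T_{N-1}$ gives $\sum_y|H_y|\le(5/\sigma)^N$.

Obtain $P^1$ from $P^0$ by adding the signed mass $\varepsilon H_y$ at $(X,Y,R)=(x^\dagger,y,0)$ for each $y\le N$, and renormalizing. This law does not depend on $t$. By (15), if
$$
\varepsilon\{5/(c_1\sigma)\}^N\longrightarrow0, \tag{16}
$$
then $dP^1/dP^0\to1$ uniformly, and $P^1\in\mathcal P$ for large $n$.

For $t\in Q$, the unnormalized observed-data laws under $P^0_t$ and $P^1_t$ differ only at the atom $(X,R)=(x^\dagger,0)$. The difference is $\varepsilon H(\eta)$, with $|H(\eta)|\le1$, and the atom has unnormalized mass at least $c_1$ under $P^0_t$. The likelihood ratio of one observation is therefore $1+O(\varepsilon)$ uniformly. It has mean one, so its second moment is $1+O(\varepsilon^2)$. By the Cauchy–Schwarz inequality, every sample event $\mathcal E$ satisfies
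$$
\Pr\nolimits_{P^1_t}(\mathcal E)\ge e^{-Cn\varepsilon^2}\Pr\nolimits_{P^0_t}(\mathcal E)^2. \tag{17}
$$

**Step 3.** *Separate the means.*

With $Z(t)$ the normalizing constant for $P^0$,
$$
\mu(P^1_t)-\mu(P^0_t)=\varepsilon\,\frac{H'(\eta)-\mu(P^0_t)H(\eta)}{Z(t)+\varepsilon H(\eta)} .
$$
Put $\varphi=\arccos\zeta$. Then $|H'(\eta)|\ge N|\sin N\varphi|/(2\sigma)$ on $Q$.

Given $t\in Q$, the density of $\eta$ is at most $q/\sigma$, because $v_1=1$. The densities of $\zeta$ and $\varphi$ are therefore at most $2q$. Over the range of the arccosine, $|\sin N\varphi|<c$ on a set of length at most $4c$. It follows that
$$
Q'=\{t\in Q:|\sin N\varphi|\ge1/(16q)\}
$$
has probability at least $c_0^q/2$.

On $Q'$ we have $|H'|\ge N/(32q\sigma)\ge2M^2$, whereas $|\mu(P^0_t)H|\le M^2$. Thus, for a constant $c_2>0$ and all small $\varepsilon$,
$$
|\mu(P^1_t)-\mu(P^0_t)|\ge c_2\,\varepsilon N/\tau\qquad(t\in Q'). \tag{18}
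$$

**Step 4.** *Choose $N$ and $\varepsilon$.*

Take $C_2$ such that $5/(c_1\sigma)\le(2/\tau)^{C_2}$ for all $\tau\le1$, and set
$$
N=\max\Big\{1,\Big\lfloor\frac{\log n}{4C_2\log(2/\tau)}\Big\rfloor\Big\},\qquad \varepsilon=\frac{3\delta_n\tau}{c_2N}.
$$
Since $\delta_n=O(\delta_n^*)$, we have $\varepsilon=O(n^{-1/2})$. The expression in (16) is $O(\delta_n)$ when $N=1$ and $O(n^{-1/4})$ otherwise. Hence (16) holds.

Let $\mathcal E_t$ be the event that the test accepts and $|\hat\mu-\mu(P^0_t)|\le\delta_n$. The level condition and (6) at $P^0$ give
$$
E_t\{1(t\in Q')\Pr\nolimits_{P^0_t}(\mathcal E_t)\}\ge(1-a)c_0^q/2-o(1).
$$
By (17) and Jensen's inequality, the same average under $P^1_t$ stays bounded away from zero. By (18), for $t\in Q'$ the event $\mathcal E_t$ implies acceptance together with $|\hat\mu-\mu(P^1_t)|\ge2\delta_n$. This contradicts (6) at $P^1$. ∎

## References

Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12, 77–108.

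Berrett, T. B. and Samworth, R. J. (2023). Optimal nonparametric testing of missing completely at random and its connections to compatibility. *Annals of Statistics* 51, 2170–2193.

Bierens, H. J. (1990). A consistent conditional moment test of functional form. *Econometrica* 58, 1443–1458.

Cheng, M., Xu, Y., Tian, Q. and Li, P. (2026). A goodness-of-fit test for the logistic propensity score model under nonignorable missing data. arXiv:2604.21110.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154, 1–15.

Gill, R. D., van der Laan, M. J. and Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. In *Proceedings of the First Seattle Symposium in Biostatistics*, 255–294. Springer.

Janzing, D. and Schölkopf, B. (2010). Causal inference using the algorithmic Markov condition. *IEEE Transactions on Information Theory* 56, 5168–5194.

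Kline, P. (2026). Repairing locally misspecified GMM: an empirical Bayes approach. arXiv:2608.23925.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *Journal of the Royal Statistical Society B* 85, 913–935.

Liu, Y., Li, P. and Qin, J. (2022). Full-semiparametric-likelihood-based inference for non-ignorable missing data. *Statistica Sinica* 32, 271–292.

Lu, G. and Copas, J. B. (2004). Missing at random, likelihood ignorability and model completeness. *Annals of Statistics* 32, 754–765.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 411–418.

Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association* 111, 1673–1683.

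Molenberghs, G., Beunckens, C., Sotto, C. and Kenward, M. G. (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. *Journal of the Royal Statistical Society B* 70, 371–388.

Nabi, R. and Bhattacharya, R. (2023). On testability and goodness of fit tests in missing data models. *Proceedings of Machine Learning Research* 216.

Newey, W. K. (1985). Generalized method of moments specification testing. *Journal of Econometrics* 29, 229–256.

Shao, J. and Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika* 103, 175–187.

Simas, A. B., Wallin, J. and Xiong, Z. (2026). A formulation of missing data models in two distribution spaces. arXiv:2612.38420.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12, 553–583.

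Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51, 385–463.

Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields* 126, 184–202.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica* 24, 1097–1116.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9, 1051–1094.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen* 264, 495–515.
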